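# The Limits of In-Context Convergence: A Sharp Threshold in Feature Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Cheng and Liang proved that gradient descent trains a softmax attention layer to solve linear regression in context when the tokens are $K$ orthonormal features. Their bound is $\tilde O(K^2/\eta)$ iterations for every feature, even if one feature dominates the data. We determine how far orthogonality can be relaxed in this theorem. Suppose the pairwise inner products are at most $\rho/(K-1)$ in absolute value. For every fixed $\rho<1$, the worst-case learning time on imbalanced data is
$$\Theta\big(K^{\gamma(\rho)}/\eta\big),\qquad \gamma(\rho)=\max\Big\{2,\ \frac{2-\rho}{2-2\rho}\Big\}.$$
The orthonormal rate therefore survives exactly up to $\rho=2/3$. At $\rho=1$, the regular simplex can require $e^{\Omega(K)}/\eta$ iterations. For a larger constant $\rho$, we construct features on which no bound in terms of $K$ and $\eta$ holds, and on which training with infinite prompts never learns one of the features. Balanced data show none of these effects. The cause is the first training phase found by Huang, Cheng and Liang: as rare features suppress their own attention to the dominant feature, together they can drive another rare feature onto it.

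## 1 Introduction

A transformer learns in context when it predicts the label of a query from examples in its prompt, with no parameter update [1]. Huang, Cheng and Liang [2] analyzed how gradient descent (GD) produces this ability in a softmax attention layer. In their model each token is one of $K$ orthonormal features. Their most notable result concerns imbalanced data, where one feature has constant frequency and the others have frequency $\Theta(1/K)$. They show that the under-represented features are still learned, with the same bound of $\tilde O(K^2/\eta)$ iterations as on balanced data.

Embeddings are seldom exactly orthogonal. One might expect small overlaps to cost only a constant factor, and later work states polynomial guarantees for non-orthogonal features with balanced frequencies [3]. This leaves the following question.

> *How much orthogonality does GD need in order to learn under-represented features in context?*

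We find that the threshold is an overlap of $1/(K-1)$, and we compute the exact cost of approaching it.

**Our Contributions.** The table gives the worst-case value of $\eta\times(\text{iterations})$ needed to learn a feature to constant accuracy, when all overlaps are at most $\rho/(K-1)$ in absolute value.

| Overlap | Balanced data | Imbalanced data |
|---|---|---|
| $0\le\rho\le 2/3$ | $\Theta(K^2)$ | $\Theta(K^2)$ |
| $2/3<\rho<1$ | $\Theta(K^2)$ | $\Theta\big(K^{(2-\rho)/(2-2\rho)}\big)$ |
| $\rho=1$ | $\Theta(K^2)$ | $e^{\Omega(K)}$ |
| $\rho$ a large constant | $\Theta(K^2)$ | unbounded in the prompt length |

- The upper bounds hold for every feature set in the class, with no symmetry assumption. Only negative overlaps affect the exponent.
- The lower bounds for $\rho\le1$ use equiangular features. At $\rho=1$ these are centered, normalized one-hot vectors, and it suffices that a bounded number of them be 1% rarer than the other under-represented features.
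- The last example has the frequencies $p_1=1/2$ and $p_2=\dots=p_K$. It shows that convergence itself can fail when orthonormal features are each moved by $O(K^{-1/2})$.

**Notations.** We write $[K]=\{1,\dots,K\}$ and $\Delta x=x^{(t+1)}-x^{(t)}$. The constants $c,C$, and those implicit in $O,\Omega,\Theta,\asymp$, may depend on the fixed parameters of a statement. They never depend on $K,N,\eta,\epsilon$ or $t$. An *absolute* constant depends on nothing. Throughout, $K$ is sufficiently large in terms of the fixed parameters.

## 2 Problem Setup

We use the model, loss and algorithm of [2], and relax only the orthogonality of the features.

### 2.1 In-Context Learning Framework

**Task Distribution.** A prompt is $(x_1,y_1,\dots,x_N,y_N,x_{\rm query})$ with $y_i=\langle w,x_i\rangle$. The vector $w\in\mathbb R^d$ has mean zero and identity covariance, and is independent of the tokens.

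**Data Distribution.** The tokens are i.i.d., and each equals the unit vector $v_k$ with probability $p_k$. Let $V=(v_1,\dots,v_K)$ and $G=V^\top V$. We fix a constant $\kappa\ge2$ and always assume
$$|G_{jk}|\le \kappa/K\qquad(j\ne k).$$
When $d\ge K$, such features are each within $\kappa/\sqrt K$ of the members of an orthonormal family, because $\|(G^{1/2}-I)e_k\|\le\|(G-I)e_k\|$.

The data are *balanced* if $p_k\in[1/(\kappa K),\kappa/K]$ for all $k$. They are *imbalanced* if this holds for $k\geq2$ and $p_1\ge1/\kappa$. In that case $v_1$ is *dominant* and the other features are *under-represented*.

**Definition 2.1 (Negative Overlap).** $\ \rho(V)=\max_k\sum_{j\ne k}\max\{0,-G_{jk}\}$.

If all overlaps are at most $\rho/(K-1)$ in absolute value, then $\rho(V)\le\rho$.

### 2.2 One-Layer Transformer Architecture

The model has one parameter $Q\in\mathbb R^{d\times d}$. It predicts the average of the labels $y_i$ with weights proportional to $\exp(x_i^\top Qx_{\rm query})$. Put $Z=V^\top QV$, and let $n_j$ be the number of $i\in[N]$ with $x_i=v_j$. For the query $v_k$, the attention score of feature $j$ and the prediction are
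$$a_j=\frac{n_je^{Z_{jk}}}{\sum_i n_ie^{Z_{ik}}},\qquad \hat y_{\rm query}=\sum_j a_j\langle w,v_j\rangle .$$

### 2.3 Training Settings

The prediction error of feature $k$ and the training loss are
$$\mathcal L_k(Q)=\tfrac12\mathbb E\big[(\hat y_{\rm query}-\langle w,v_k\rangle)^2\mid x_{\rm query}=v_k\big],\qquad L=\sum_kp_k\mathcal L_k .$$
GD starts at $Q^{(0)}=0$ and sets $\Delta Q=-\eta\nabla L$. We assume throughout that
$$N\ge K^3,\qquad 0<\eta\le K/\log K .$$
Let $T_k(\epsilon)$ be the first $t$ with $\mathcal L_k(Q^{(t)})\le\epsilon$.

**Remark 1 (A good solution always exists).** On typical prompts (Appendix A.2), the matrix $Q=sI$ with $s\ge0$ gives $1-a_k\le CKe^{-s/2}$. Hence $\mathcal L_k(sI)\le CK^2e^{-s}+e^{-K}$ for all $k$. Our lower bounds thus concern optimization only.

## 3 Main Results

### 3.1 In-Context Learning below the Threshold

Recall that $\gamma(\rho)=\max\{2,(2-\rho)/(2-2\rho)\}$.

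**Theorem 3.1 (Upper Bound).** *Fix $\kappa$ and $\rho\in[0,1)$. Suppose either that the data are balanced, and set $\gamma=2$, or that they are imbalanced with $\rho(V)\le\rho$, and set $\gamma=\gamma(\rho)$. Let $0<\epsilon<1$ and consider the iterations $t\le e^{\sqrt K}/\eta$.*

1. *For each non-dominant feature $k$, the number of these iterations with $\mathcal L_k>\epsilon$ is*
$$O\Big(\frac{K^{\gamma}}{\eta}+\frac{K\log(K/\epsilon)}{\eta\epsilon}\Big).$$
2. *For the dominant feature, this number is at most $1+O(\log(K/\epsilon)/(\eta\epsilon))$.*
3. *At each of these iterations with $\mathcal L_k\le\epsilon$, the query $v_k$ has $(1-a_k)^2=O(\epsilon)$ with probability at least $1-e^{-K}$.*

*In particular, items 1 and 2 bound $T_k(\epsilon)$ whenever $\log(1/\epsilon)\le K^{1/3}$.*

The exponent cannot be improved for any $\rho$.

**Theorem 3.2 (Matching Lower Bound).**

1. *In every instance covered by Theorem 3.1, each non-dominant feature has $\mathcal L_k\ge1/3$ for all $t\le cK^2/\eta$.*
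2. *For each $\rho\in(2/3,1)$ there is a $\kappa$ with the following property. There are imbalanced data with $G_{jk}=-\rho/(K-1)$ for all $j\ne k$, on which $\mathcal L_K\ge1/3$ for all $t\le cK^{\gamma(\rho)}/\eta$.*

Thus, for fixed $\epsilon<1/3$ and $\kappa$ large enough in terms of $\rho$, the worst case of $\max_kT_k(\epsilon)$ is $\Theta(K^{\gamma(\rho)}/\eta)$, with no logarithmic gap.

The Gram matrix in item 2 has condition number $(1+o(1))/(1-\rho)$, and $\gamma(\rho)=\frac12+\frac1{2(1-\rho)}$. So the condition number enters the *exponent* of the learning time. A condition number of 9 already gives $K^5$.

### 3.2 In-Context Learning at and beyond the Threshold

At $\rho=1$ the equiangular features form the regular simplex $v_k=\sqrt{K/(K-1)}\,(e_k-\frac1K\mathbf 1)$.

**Theorem 3.3 (Regular Simplex).** *For every $\theta\in(0,1)$ there is a constant $m_0$ with the following property. Let the features form a regular simplex, and let $m_0\le m\le K/m_0$. Let $p_1=2/3$, let $m$ features have probability $\theta p$, and let all the others have probability $p$. Then each of these $m$ features has*
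$$\mathcal L_k\ge 1/3\qquad\text{for all }t\le m^{K/(4m)}/\eta .$$

Taking $m=m_0$ gives a learning time of $e^{\Omega(K)}/\eta$. The total loss is also affected, since $L\ge\theta m/(9K)$ during this time. Taking $m=\lceil10\epsilon K/\theta\rceil$ for a small fixed $\epsilon$ shows that reaching $L\le\epsilon$ takes $K^{\Omega(1/\epsilon)}/\eta$ iterations.

**Theorem 3.4 (Failure of Convergence).** *There are an absolute constant $\kappa$ and unit features with overlaps at most $\kappa/K$ such that the following holds for $p_1=1/2$ and $p_2=\dots=p_K$. For all $t\le e^{N/K^2}/\eta$:*

1. *The prediction error of $v_2$ satisfies $\mathcal L_2\ge1/3$.*
2. *Attention concentrates on the wrong feature: with probability at least $1-e^{-K}$, the query $v_2$ has $1-a_1\le C(1+\eta t/K)^{-2}$.*

*The features do not depend on $N$ or $\eta$. In the infinite-prompt model, where $n_j$ is replaced by $p_j$, both statements hold for all $t$.*

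## 4 Overview of Training Phases

This section is informal, and the complete proofs are in the appendix. Let $X_k$ be the accumulated gradient with which the query $v_k$ has pushed away from the dominant feature. Our reduction (Lemma A.3) shows that
$$Z_{1k}\approx-X_k-\sum_{j\ne1,k}G_{jk}X_j .$$
Each term of the sum is small. However, there are $K-2$ terms, and all the $X_j$ have the same sign. We follow their effect when all overlaps equal $-\rho/(K-1)$, using the rescaled time $\sigma=\eta t/K$.

### 4.1 Learning Process for Under-represented Features

**Phase I: Amplified Suppression.** It is shown in [2] that each under-represented query first lowers $Z_{1k}$ to about $-\frac12\log K$. With negative overlaps, the other queries undo a fraction $\rho$ of this work. A typical query must therefore push further, and $X_k\approx\frac{1}{2(1-\rho)}\log(1+\sigma)$.

**Phase II: Capture.** A rarer query pushes more slowly and falls behind. Its weight $Z_{1k}$ then *rises* like $\beta\log(1+\sigma)$, where $\beta=\rho/(2-2\rho)$. Its softmax saturates on $v_1$, so its own gradient decays like $(1+\sigma)^{-\beta}$. This is integrable exactly when $\rho>2/3$. In that case the query cannot catch up while the others keep pushing.

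**Phase III: Plateau.** At $\sigma\approx K$ the typical queries find their targets and essentially stop pushing. The captured query is left at $Z_{1k}\approx\beta\log K$ with a gradient of order $K^{-1-\beta}$. It escapes after about $K^{1+\beta}/\eta$ iterations, and $1+\beta=(2-\rho)/(2-2\rho)$. A maximum principle shows that no arrangement of overlaps causes a deeper capture.

### 4.2 Training Dynamics of Other Settings

On the simplex, the pushes of the typical queries almost cancel. The factor $1-\rho$ is then replaced by about $m/K$.

In Theorem 3.4, we arrange for the dominant feature to remain the main competitor of the typical queries even after they have been learned. They never stop pushing, and the gradient of the captured query is summable over all time.

On balanced data the queries have no common feature to push against, so these phases do not occur.

## 5 Additional Related Work

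**In-Context Learning.** Our starting point is [2]. We take from it the separation of target, dominant and remaining attention weights, the estimate that the last move $K$ times more slowly, and the level $-\frac12\log K$ at which suppression stalls. Li, Duan and Liang [3] treat nonlinear tasks and separated, non-orthogonal features, with $p_k=\Theta(1/K)$. Our balanced result is included mainly for contrast. Deng, Sow, Lin and Liang [4] train on uniformly sampled orthonormal features and study interference when the model is tested or fine-tuned on a second orthonormal family. Chen, Sheen, Wang and Yang [5] analyze multi-head attention with Gaussian tokens. We know of no earlier threshold, exact exponent or superpolynomial lower bound for nearly orthonormal features in this model.

**Imbalance and Correlated Embeddings.** The closest mechanism is in Cabannes, Şimşek and Bietti [6]. They write the GD dynamics of an associative memory in terms of the overlaps of its embeddings, as we do in Lemma A.1. For two tokens, they show that a frequent token can temporarily erase a correlated rare one. Their loss is convex and the effect is transient. Kunstner et al. [7] observe that the slowdown of GD under class imbalance depends on correlations among the inputs. Vural et al. [8] analyze a few gradient steps with random embeddings. In our examples the pairwise overlaps vanish as $K$ grows, and the damage comes from many rare features acting together.

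**Softmax Saturation.** Saturation is a known cause of slow policy gradient methods [9], including exponential lower bounds on specially built Markov decision processes [10]. Attention trained by gradient methods can also select locally optimal tokens [11]. We use the same saturation effect, and determine how much overlap it takes to produce it from zero initialization.

## 6 Conclusions

With a dominant feature, the convergence rate of [2] extends to overlaps of $\frac{2}{3(K-1)}$ and no further. Polynomial-time learning ends at $\frac1{K-1}$, and a constant factor beyond that point convergence can fail altogether.

We have not proved a matching upper bound at $\rho=1$, nor found the smallest overlap for which Theorem 3.4 holds. Step sizes above $K/\log K$ and other optimizers are also outside our analysis.

# Appendices

## A Preliminaries

We often use the following fact without comment. If $0\le\Delta x\le1$ and $0<|\omega|\le2$, then $\Delta(e^{\omega x})/\omega\asymp e^{\omega x}\Delta x$ with absolute constants. In particular, $\sum_te^{-x}\Delta x\le e$ for such a sequence started at $0$.

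### A.1 Gradient Computations

For the query $v_k$, define
$$\bar v=\sum_ja_jv_j,\qquad \pi_j=a_j\langle v_j-\bar v,v_k-\bar v\rangle,\qquad H_{jk}=p_k\mathbb E[\pi_j],\qquad \alpha_k=H_{kk}.$$
Then $\sum_j\pi_j=0$, $\sum_j|\pi_j|\le4$ and $\alpha_k\ge0$. Let $M^{(t)}=\eta\sum_{s<t}H^{(s)}$.

**Lemma A.1.** *We have $\mathcal L_k=\frac12\mathbb E\|v_k-\bar v\|^2$, $Q=VMV^\top$ and $Z=GMG$. Moreover,*
$$\langle v_j-\bar v,v_k-\bar v\rangle=\mathbf 1\{j=k\}-a_j-a_k+\|a\|^2+O\Big(\frac{(1-a_j)(1-a_k)}K\Big).\tag{1}$$
*In particular, $(1-O(1/K))(1-a_k)^2\le\|v_k-\bar v\|^2\le3(1-a_k)^2$.*

*Proof.* Averaging over $w$ gives the formula for $\mathcal L_k$. Since $\partial\bar v/\partial Z_{jk}=a_j(v_j-\bar v)$, we get $-\nabla L=VHV^\top$. The left side of (1) equals $(e_j-a)^\top G(e_k-a)$. Replacing $G$ by $I$ changes it by at most $\frac\kappa K\|e_j-a\|_1\|e_k-a\|_1$, and $\|e_j-a\|_1=2(1-a_j)$. ∎

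### A.2 Typical Prompts

Let $\mathcal E$ be the event that $|n_j/(Np_j)-1|\le K^{-1/4}$ for all $j$. By the Chernoff bound,
$$\delta_N:=\mathbb P(\mathcal E^c)\le2K\exp\big(-N/(3\kappa K^{3/2})\big).$$
Since $N/K^2\ge K$, we have $\delta_N\le e^{-CN/K^2}$ for any fixed $C$ and large $K$. Lemma A.1 now gives:
$$\text{if the query $v_k$ has $a_k=O(1/K)$ on $\mathcal E$, then }\mathcal L_k\ge1/3.\tag{2}$$

### A.3 Controlling Gradient Updates

If $v_k$ is under-represented, put $\chi=a_1$ and $J_k=[K]\setminus\{1,k\}$. If $v_k$ is dominant or the data are balanced, put $\chi=0$ and $J_k=[K]\setminus\{k\}$. Define
$$\psi=a_k(1-a_k)^2,\qquad\phi=\chi^2(1-\chi)+\chi a_k(1-a_k),$$
and let $\Psi_k=p_k\mathbb E[\psi\mathbf 1_{\mathcal E}]$ and $\Phi_k=p_k\mathbb E[\phi\mathbf 1_{\mathcal E}]$.

**Lemma A.2.** *Suppose that for some constant $F\ge1$, on $\mathcal E$,*
$$\max_{j\in J_k}a_j\le F\min\Big\{a_k,\frac{1-a_k}K,\frac{1-\chi}K\Big\}\quad\text{and}\quad\psi\ge e^{-FN/K^2}.\tag{3}$$
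*Then on $\mathcal E$, for $j\in J_k$,*
$$\pi_k=\psi+a_k\chi^2+O(\psi/K),\qquad \pi_j=a_j\chi^2+O(\psi/K).\tag{4}$$
*Furthermore, $\mathcal L_k\asymp\mathbb E[(1-a_k)^2\mathbf 1_{\mathcal E}]$ and*
$$\Psi_k/2\le\alpha_k\le4\Psi_k,\qquad|H_{jk}|\le C(\Phi_k+\alpha_k)/K\quad(j\in J_k).$$
*If $v_k$ is under-represented, then also $|\pi_1+\phi|\le C/K$ on $\mathcal E$, and*
$$|H_{1k}+\Phi_k|\le\Phi_k/2+C\alpha_k/K.$$

*Proof.* By (3), $\sum_{j\in J_k}a_j^2\le\frac FK(1-a_k)\min\{1-a_k,1-\chi\}$. Together with (1), this gives the formula for $\pi_k$. Note that $a_k\chi^2\le\psi$.

For $j\in J_k$, equation (1) gives
$$\pi_j=a_j\big[\chi^2-a_k(1-a_k)+O((1-a_k)/K)\big].$$
We have both $a_j\le F(1-a_k)/K$ and $a_j\le2Fa_k(1-a_k)$, which proves (4). Also $a_j\chi^2\le F\phi/K$.

If $\chi=a_1$, then (1) and the AM–GM inequality give
$$|\pi_1+\phi|\le\frac{C\chi(1-\chi)(1-a_k)}K\le\frac{\chi^2(1-\chi)}2+\frac{C(1-\chi)(1-a_k)^2}{K^2}\le\frac\phi2+\frac{C\psi}K .$$
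The last step uses $1-\chi\le FKa_k$.

Finally, take expectations. The event $\mathcal E^c$ contributes at most $4p_k\delta_N\le\Psi_k/K$ to each $H_{jk}$. It contributes at most $2\delta_N\le\Psi_k/(p_kK)$ to $\mathcal L_k$. ∎

### A.4 Reduction to Two Weights per Feature

Let $A_k=M_{kk}$. For an under-represented feature, let $g_k$ be the point of $[\Phi_k/2,3\Phi_k/2]$ nearest to $-H_{1k}$. For any other feature, let $g_k=0$. Define
$$X_k^{(t)}=\eta\sum_{s<t}g_k^{(s)},\qquad\bar X=\max_kX_k,\qquad\Lambda=\max_k(A_k+X_k).$$
These quantities are all nondecreasing. Since $g_k\le p_k$ and $\alpha_k\le4p_k$, the increments of $A_k$ and $X_k$ are $o(1)$ for non-dominant $k$.

**Induction Hypothesis A.1.** For every $k$:

- (a) $|Z_{jk}|\le1$ for $j\in J_k$;
- (b) $Z_{kk}\ge-1$;
- (c) $|Z_{jk}|\le K$ for all $j$.

**Lemma A.3.** *There is a constant $c_0=c_0(\kappa)\in(0,1)$ such that, whenever $\Lambda^{(t)}\le c_0K$, Hypothesis A.1 holds at time $t$. The following also hold, with additive errors at most $C\Lambda/K\le1$:*
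$$Z_{jk}\approx0\ \ (j\in J_k),\qquad Z_{kk}\approx A_k\ \ (k\text{ non-dominant}),$$
*and, for imbalanced data,*
$$Z_{1k}\approx-\sum_{j\ge2}G_{jk}X_j\ \ (k\ge2),\qquad Z_{11}\approx A_1-\sum_{j\ge2}G_{j1}X_j .\tag{5}$$

*Proof.* The claims hold at $t=0$. Assume the hypothesis at all earlier times. At those times, on $\mathcal E$, the scores $a_j$ with $j\in J_k$ are comparable to one another and are $O(a_k)$. Also $\psi\ge e^{-CK}$. So (3) holds with $F=F(\kappa)$.

Summing the estimates of Lemma A.2 gives $|M_{jk}|\le C\Lambda/K$ for $j\in J_k$, and $|M_{1k}+X_k|\le C\Lambda/K$ for under-represented $k$. Hence every column of $M$, and every row of a non-dominant feature, has $\ell_1$ norm $O(\Lambda)$.

Write $G=I+E$, so that $Z=MG+EMG$. The column bound shows that all entries of $EM$ are $O(\Lambda/K)$. The same then holds for $EMG$, because the columns of $G$ have $\ell_1$ norm at most $1+\kappa$. The row bound gives $(MG)_{jk}=M_{jk}+O(\Lambda/K)$ for non-dominant $j$. In the dominant row,
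$$(MG)_{1k}=A_1G_{1k}-\sum_{j\ge2}G_{jk}X_j+O(\Lambda/K).$$
This proves the approximations. For small $c_0$ they imply the hypothesis, except for $Z_{11}\ge-1$ in the imbalanced case.

For that claim, note that $\Delta Z_{11}=\eta(GHG)_{11}\ge\eta(\alpha_1-4\kappa/K)$. If $Z_{11}\in[-1,0]$, then $\alpha_1\ge c$, so $Z_{11}$ increases. If $Z_{11}>0$, it decreases by at most $4\kappa\eta/K\le1$. ∎

Assume $\Lambda\le c_0K$, and let $k$ be non-dominant. Put $y=e^{A_k}/K$. Put $u=e^{Z_{1k}}$ for imbalanced data and $u=0$ for balanced data, and let $W=1+u+y$. On $\mathcal E$, the quantities $\chi$, $a_k$ and $\sum_{j\in J_k}a_j$ are comparable to $u/W$, $y/W$ and $1/W$. Therefore
$$\alpha_k\asymp\frac{y(1+u)^2}{KW^3},\qquad g_k\asymp\frac{u^2(1+y)+uy(1+u)}{KW^3},\qquad\mathcal L_k\asymp\frac{(1+u)^2}{W^2}.\tag{6}$$
For the dominant feature, $\alpha_1\asymp\mathcal L_1\asymp e^{-2Z_{11}}$. In all cases, $(1-a_k)^2\asymp\mathcal L_k$ on $\mathcal E$.

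Two consequences of (6) will be used repeatedly. The second follows from $\alpha_k\le Ce^{A_k}/K^2$.
$$g_k\le C(Ke^{-A_k}u^2+u)\,\alpha_k,\qquad\qquad A_k^{(t)}\le1\ \text{ if }\ \eta t\le cK^2.\tag{7}$$

**Lemma A.4.** *If $\Lambda^{(t-1)}\le c_0K$, then every non-dominant $k$ satisfies*
$$A_k^{(t)}\le C(\bar X^{(t)}+\log K)+\tfrac12\log(1+\eta t).$$
*The same bound holds for the dominant feature with an additional term $4\eta$.*

*Proof.* By (5), $u\le e^{\kappa\bar X+1}$. By (6), $\alpha_k\le CK(1+u)^2e^{-2A_k}$. So $\Delta e^{2A_k}\le C\eta Ke^{2\kappa\bar X}$.

For the dominant feature, $\Delta A_1\le4\eta$ and $Z_{11}\ge A_1-\kappa\bar X-1$. So $\Delta e^{2A_1}\le C\eta e^{8\eta+2\kappa\bar X}$. Summing over time proves both claims. ∎

## B Analysis below the Threshold

We first bound $\bar X$ by a maximum principle. We then count the iterations spent in each of three regimes. Put $\beta=\rho/(2-2\rho)$, and let $\tau$ be the first time at which $\Lambda>c_0K$ or some non-dominant $A_k$ exceeds $\sqrt K$.

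### B.1 A Maximum Principle

**Lemma B.1.** *For $t\le\tau$ we have $\bar X\le\frac{\log K}{2(1-\rho)}+C$. Moreover, $\eta\tau>e^{\sqrt K}$.*

*Proof.* For balanced data, $\bar X=0$. For imbalanced data, (5) and $X_j\ge0$ show that before time $\tau$,
$$Z_{1k}\le-X_k+\rho\bar X+1\qquad(k\ge2).\tag{8}$$
Fix $k\ge2$ and $1\le t\le\tau$. Let $s<t$ be the last time at which $u\ge K^{-1/2}$. Such a time exists because $u^{(0)}=1$. By (8),
$$X_k^{(s+1)}\le\tfrac12\log K+\rho\bar X^{(t)}+2 .$$
At the later steps, (7) gives $\Delta X_k\le C(e^{-A_k}+K^{-1/2})\Delta A_k$. These increments sum to $O(1)$, since $A_k\le\sqrt K+1$. Taking the maximum over $k$ gives $\bar X\le\frac12\log K+\rho\bar X+C$, which is the first claim.

Now suppose $\eta\tau\le e^{\sqrt K}$. Lemma A.4 gives $A_k^{(\tau)}\le\frac12\sqrt K+C\log K$ for non-dominant $k$, and $\Lambda^{(\tau)}=o(K)$. This contradicts the definition of $\tau$. ∎

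### B.2 Proof of Theorem 3.1

Fix a non-dominant $k$ and consider the iterations $t<\tau$. By (8) and Lemma B.1, $u\le CK^\beta e^{-X_k}$. We split the iterations according to which of $u$, $1$ and $y$ is largest, and apply (6).

- **$u$ is largest.** This occurs only for imbalanced data. Here $g_k\ge c/(Ku)$, so $e^{-X_k}\Delta X_k\ge c\eta K^{-1-\beta}$. There are $O(K^{1+\beta}/\eta)$ such iterations.
- **$1$ is largest.** Here $\alpha_k\ge cy/K$, so $e^{-A_k}\Delta A_k\ge c\eta K^{-2}$. There are $O(K^2/\eta)$ such iterations.
- **$y$ is largest and $\mathcal L_k>\epsilon$.** Here $\Delta A_k\ge c\eta\mathcal L_k/K\ge c\eta\epsilon/K$. Also $\epsilon<\mathcal L_k\le CK^{2+2\beta}e^{-2A_k}$, so $A_k\le C\log(K/\epsilon)$. There are $O(K\log(K/\epsilon)/(\eta\epsilon))$ such iterations.

This proves item 1.

For the dominant feature, $\mathcal L_1>\epsilon$ implies $\Delta A_1\ge c\eta\epsilon$. It also implies $A_1\le Z_{11}+\kappa\bar X+1\le C\log(K/\epsilon)$. This proves item 2. Item 3 holds because $(1-a_k)^2\asymp\mathcal L_k$ on $\mathcal E$. ∎

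## C Analysis for Equiangular Features

### C.1 The Instances

Let $\rho\in[0,1]$, $\mu=\rho/(K-1)$ and $G=(1+\mu)I-\mu\mathbf 1\mathbf 1^\top$. The eigenvalues of $G$ are $1+\mu$ and $1-\rho$, so it is a Gram matrix.

Let $p_1=2/3$, $\theta\in(0,1)$ and $1\le m\le K/3$. There are $n=K-1-m$ *typical* features with probability $p$, and $m$ *rarer* features with probability $\theta p$. Then $p\in[1/(3K),1/K]$, and we may take $\kappa=3/\theta$. Until Appendix C.3, constants depend only on $\theta$.

By symmetry, the typical features share the same values $A,X,u$, and the rarer features share values $A',X',u'$. Set
$$\lambda=1-\mu(n-1)=1-\rho+\mu(m+1).$$
Then $\mu m\le\lambda$ and $\mu n\ge1-\lambda$. Up to the additive error of Lemma A.3, equation (5) gives
$$\log u=-\lambda X+\mu mX',\qquad\log u'\ge(1-\lambda)X-X'.\tag{9}$$

We also record what happens at early times. If $\eta t\le K\log K$, then $\bar X\le\log K$. Lemma A.4, applied inductively, and (7) then give
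$$\Lambda=o(K)\quad\text{and}\quad A,A'\le1\qquad(\eta t\le K\log K).\tag{10}$$

### C.2 Capture of the Rarer Features

**Lemma C.1.** *There are an absolute constant $c_*\in(0,1)$ and a constant $m_1(\theta)$ with the following property. Suppose $m_1/K\le\lambda<1/3$. Suppose also that at some time $t_0$ with $\eta t_0\le K\log K$,*
$$\lambda\max\{X,X'\}\le1,\qquad\theta e^{X'-(1-\lambda)X}\le c_*(1-3\lambda).\tag{11}$$
*Then the rarer features have $\mathcal L_k\ge1/3$ whenever*
$$\eta t\le T:=K(1+c_*\lambda K)^{\omega},\qquad\omega=\frac{1-\lambda}{2\lambda}.$$

*Proof.* Let $\tau$ be the first time after $t_0$ at which $\Lambda>c_0K$, or at which $A'+X'$ exceeds its value at $t_0$ by more than 1. Before $\tau$ we have $A'\le2$, so (2) gives $\mathcal L_k\ge1/3$ for the rarer features. It therefore suffices to derive a contradiction from $\eta\tau\le T$.

Before $\tau$ we also have $\lambda X'\le2$, so (9) gives
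$$|\log u+\lambda X|\le3 .$$

*Step 1: $\Lambda$ stays small.* By (7), $\Delta e^{\lambda X}\le C\lambda(Ke^{-A}+1)\Delta A$. Since $A\le K+1$ up to time $\tau$, summing gives $e^{\lambda X}\le1+C\lambda K$. We also have $X'\le3/\lambda$ and $\log T\le\log K+\lambda^{-1}\log(1+\lambda K)$. By Lemma A.4,
$$\Lambda^{(\tau)}\le o(K)+CK\,\frac{\log(\lambda K)}{\lambda K}\le c_0K,$$
provided $m_1$ is large enough.

*Step 2: the typical features keep pushing.* For a typical query, the constants in (6) for $\alpha_k$ and $g_k$ are absolute. Indeed, $p_1$, $Kp$ and $1-p_1-p$ lie between positive absolute constants, and the errors in Lemma A.3 are at most 1.

Hence, with absolute $c$, we have $A\le1$ and $\Delta X\ge c\eta e^{-2\lambda X}/K$ while $\eta t\le cK^2$. At these steps $\Delta e^{2\lambda X}\ge c\lambda\eta/K$. Put $\sigma=\eta(t-t_0)/K$. Since $X$ is nondecreasing and $\lambda X^{(t_0)}\le1$, there is an absolute $c_1>0$ such that
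$$e^{2\lambda(X^{(t)}-X^{(t_0)})}\ge1+c_1\lambda\min\{\sigma,K\}\qquad(t_0\le t<\tau).\tag{12}$$

*Step 3: the rarer features barely move.* For a rarer query, all weights $Z_{jk}$ with $j\ne1$ are at most 3. So on $\mathcal E$ we have $\phi+\psi\le3(1-a_1)\le C/u'$, with $C$ absolute. By (9), (11) and (12),
$$\Delta(A'+X')\le\frac{C\eta\theta}{Ku'}\le Cc_*(1-3\lambda)\,\frac\eta K\,\big(1+c_1\lambda\min\{\sigma,K\}\big)^{-\omega},$$
again with $C$ absolute. Because $\lambda<1/3$,
$$\int_0^\infty(1+c_1\lambda\sigma)^{-\omega}\,d\sigma=\frac2{c_1(1-3\lambda)} .$$
The total increase of $A'+X'$ between $t_0$ and $\tau$ is therefore at most
$$Cc_*(1-3\lambda)\Big[\frac\eta K+\frac2{c_1(1-3\lambda)}+\frac TK(1+c_1\lambda K)^{-\omega}\Big].$$
For $c_*\le c_1$, this is at most $Cc_*(2+2/c_1)$, which is less than 1 for a small absolute $c_*$.

Neither condition defining $\tau$ holds at time $\tau$, which is the required contradiction. ∎

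### C.3 Proof of Theorem 3.2

For item 1, Lemma B.1 and (7) give $A_k\le1$ for $\eta t\le cK^2$. Then (2) applies.

For item 2, take $m=1$, $t_0=0$ and $\theta=c_*(3\rho-2)/2$. Then $\lambda=1-\rho+O(1/K)<1/3$, and (11) holds because $X=X'=0$. Since $\omega=\rho/(2-2\rho)-O(1/K)$, Lemma C.1 gives $T\ge cK^{\gamma(\rho)}$. ∎

### C.4 Proof of Theorem 3.3

Here $\lambda=(m+1)/(K-1)\in[m_0/K,\,2/m_0]$. We show that even a small frequency gap leads to (11).

Choose $\Sigma\ge1$ with $e^{-\Sigma(1-\theta)/8}\le c_*/2$, and let $t_0=\lceil\Sigma/(p\eta)\rceil$. For $t\le t_0$ we have $X,X'\le2\Sigma$, and (10) applies. So the errors in Lemma A.3 are $o(1)$, and every under-represented query has $a_k=O(1/K)$ on $\mathcal E$. By Lemma A.2,
$$g_k=p_k\big(\mathbb E[a_1^2(1-a_1)]+o(1)\big).$$

On $[0,1]$, the function $a^2(1-a)$ attains its maximum $4/27$ at $a=2/3$. For a typical query, (9) gives $a_1=2/3+O(\lambda\Sigma)+o(1)$ on $\mathcal E$. For a rarer query, we use the upper bound $4/27$. Hence at time $t_0$,
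$$(1-\lambda)X-X'\ge p\eta t_0\Big[\frac4{27}(1-\theta)-O(\lambda\Sigma)-o(1)\Big]\ge\frac{\Sigma(1-\theta)}8,$$
provided $m_0$ is large in terms of $\theta$.

For large $m_0$, we also have $2\lambda\Sigma\le1$, $1-3\lambda\ge1/2$ and $\lambda\ge m_1/K$. So Lemma C.1 applies. Enlarging $m_0$ once more gives $\omega=\frac{K-m-2}{2(m+1)}\ge\frac K{3m}$ and $1+c_*\lambda K\ge m^{3/4}$. Therefore $T\ge m^{K/(4m)}$. ∎

## D Analysis beyond the Threshold

The weights now grow beyond the range of Lemma A.3. We use an exact reduction by symmetry in its place. The symbols $n,X,u,y$ are defined afresh in this section.

### D.1 The Instance

Let $\ell$ be a large absolute constant, chosen at the end, and let $n=K-2$. Until $\ell$ is chosen, constants may depend on it unless they are called absolute.

Take orthonormal $v_1,v_2$ and set
$$\nu=\frac{\ell^3v_1-\ell v_2}n,\qquad v_k=\nu+r_k\quad(3\le k\le K).$$
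Here $r_3,\dots,r_K$ form a regular simplex centered at $0$, orthogonal to $v_1$ and $v_2$, with $\|r_k\|^2=1-\|\nu\|^2$. All features have unit norm, and we may take $\kappa=2\ell^3$.

The columns of $M$ sum to zero, so $Q=\sum_{j,k}M_{jk}(v_j-\nu)v_k^\top$. By symmetry among the indices $3,\dots,K$,
$$Q=(M_{33}-M_{43})\sum_{k\ge3}r_kr_k^\top+\sum_{i=1,2}(v_i-\nu)\big(M_{i1}v_1+M_{i2}v_2+nM_{i3}\nu\big)^\top .$$

Let $\Gamma$ be the Gram matrix of $v_1-\nu$ and $v_2-\nu$. Then $\Gamma=I+O(1/K)$ and $\Gamma_{12}\le-1/K$. Define
$$f^k=\Gamma\,(M_{1k},M_{2k})^\top\ \ (k=1,2,3),\qquad(-X,Y)=f^3,\qquad q=Z_{33}-Z_{43}.$$
Note that $q=\big(\frac{n\|r_3\|^2}{n-1}\big)^2(M_{33}-M_{43})$ and $r_4^\top Qv_3=-q/n$.

For the query $v_k$, consider the pair $(Z_{1k}-Z_{4k},\,Z_{2k}-Z_{4k})$. The formula for $Q$ shows that this pair equals
$$\begin{aligned}
k=1:&\quad (z,z')=f^1+\ell^3(-X,Y),\\
k=2:&\quad (\zeta,\zeta')=f^2+\ell(X,-Y),\\
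k=3:&\quad (b,b')=\tfrac1n\big[\ell^3(z,z')-\ell(\zeta,\zeta')+(q,q)\big].
\end{aligned}\tag{13}$$

**Induction Hypothesis D.1.** With a constant $B=B(\ell)$ specified below:

- (a) $0\le q\le2N/K^2$ and $\|f^2\|_\infty\le1$;
- (b) $q/4-1\le z\le2N/K^2$ and $z'\le\frac12\log K+q/\sqrt K$;
- (c) $\max\{b,b'\}\le1+q/\sqrt K$ and $b\ge\max\{b',0\}-B$.

The hypothesis holds at time 0. We fix $t$ with $\eta t\le e^{N/K^2}$, assume the hypothesis at all earlier times, and prove it at time $t$.

### D.2 Controlling Gradient Updates

**Lemma D.1.** *Put $u=e^b$ and $y=e^q/K$. At each time before $t$, we have $u\le C(1+y)$ and*
$$\Delta q\asymp\frac\eta K\,\frac{y(1+u)^2}{(1+y)^3},\qquad\Delta X\asymp\frac\eta K\,\frac{u^2(1+y)+uy(1+u)}{(1+y)^3},\tag{14}$$
*all with absolute constants. Moreover,*
$$|\Delta Y|\le C\,\Delta X/K,\qquad c\eta e^{-2z}\le\Delta f^1_1\le C\eta e^{-z},\qquad\Delta f^1_2\le0.\tag{15}$$

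*Proof.* Consider the query $v_3$ on $\mathcal E$. Up to absolute factors, the unnormalized scores of features $1$, $2$, $3$ and $j\ge4$ are $u$, $e^{b'}/K$, $y$ and $1/K$.

Since $e^{q/\sqrt K}\le e+y$, part (c) gives $u,e^{b'}\le C(1+y)$ with $C$ absolute. It also gives $e^{b'}\le e^Bu$ and $e^{b'}\le e^{1+q}$. Together with (a), these bounds imply (3). They also show that, for $K\ge e^B$ and with absolute constants,
$$a_1\asymp\frac u{1+y},\qquad1-a_1\asymp1,\qquad a_3\asymp\frac y{1+y},\qquad1-a_3\asymp\frac{1+u}{1+y}.$$

Because $q\ge0$, we have $a_4\le1.1a_3$, so (4) gives $\pi_3-\pi_4\in[\psi/2,3\psi]$. As in Lemma A.2, the event $\mathcal E^c$ is negligible. This proves the estimate for $\Delta q$.

Because $u\ge e^{-B}$, we have $\phi\ge c\psi$. Lemma A.2 then gives $-H_{13}\in[\Phi_3/3,2\Phi_3]$ and $|H_{23}|\le C\Phi_3/K$. This proves the estimates for $\Delta X$ and $\Delta Y$.

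Now consider the query $v_1$. On $\mathcal E$, part (b) gives
$$a_1\ge c,\qquad\max_{j\ne1}a_j\le CK^{-1/2},\qquad ce^{-z}\le1-a_1\le Ce^{-z/2}.$$
By (1), $\pi_j\le0$ on $\mathcal E$ for all $j\ne1$. Since the $\pi_j$ sum to zero, $-\pi_1\le\pi_2\le0$ there. The bound $z\le2N/K^2$ makes $\delta_N$ negligible compared with $e^{-2z}/K$. Hence
$$ce^{-2z}\le H_{11}\le Ce^{-z},\qquad -2H_{11}\le H_{21}\le4\delta_N .$$
The claims about $f^1$ follow from $\Gamma=I+O(1/K)$ and $\Gamma_{12}\le-1/K$. ∎

### D.3 Proof of Theorem 3.4

*Step 1: bounds on $q$, $X$ and $Y$.* By (14), $q$ and $X$ are nondecreasing, with increments $O(\eta/K)$. Also $\Delta X\le C(1+Ke^{-q})\Delta q$ with $C$ absolute. So up to time $t$,
$$X\le C_1(K+q),\qquad|Y|\le CX/K\le C(1+q/K),\tag{16}$$
where $C_1\ge1$ is absolute. We take $\ell\ge8C_1$ and $B=2\ell^2C_1$.

Equation (14) and part (c) also give $c\eta K^{-2}e^{-2q}\le\Delta q\le C\eta Ke^{-q}$. Therefore, for $s\le t$,
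$$\tfrac12\log(1+c\eta s/K^2)\le q^{(s)}\le\log(1+CK\eta s)\le2N/K^2.\tag{17}$$
Finally, $\Delta q\le C\eta e^q/K^2$, so $q^{(s)}\le1$ when $\eta s\le K^{3/2}$.

*Step 2: part (b).* By (13), (15) and (16), $z'\le\ell^3Y\le C(1+q/K)$. This implies the required bound on $z'$.

Next, $\Delta z\le C\eta\min\{1,e^{-z}\}$, so $z\le C\eta+\log(1+C\eta t)$. Hence $z\le2N/K^2$. By (17), also $z\le C(\eta+\log K+q)$.

For the lower bound on $z$, we use (14), part (c) and $(1+y)^2\ge y^{3/4}$ to get
$$\Delta q+\Delta X\le\frac{C\eta}K\,\frac{(1+u)^2}{(1+y)^2}\le C\eta K^{-1/4}e^{-q/2}.$$
If $z\le q/4$, then $\Delta f^1_1\ge c\eta e^{-q/2}$, so $z-q/4$ increases. Otherwise $z-q/4$ is positive and decreases by at most $C\eta/K\le1$. In both cases, $z\ge q/4-1$ is preserved.

*Step 3: part (c).* One step changes $f^2$ by $O(\eta/K)$, so $\|f^2\|_\infty\le2$ at time $t$. By (13),
$$nb=\ell^3z-\ell^2X+q+O(1),\qquad nb'=\ell^3z'+\ell^2Y+q+O(1).\tag{18}$$
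Steps 1 and 2 give $nb\le C(\eta+\log K+q)$ and $nb'\le2q+C$. This proves the upper bounds in (c). They also give
$$nb\ge\ell^3q/4-\ell^2C_1(K+q)+q-C\ge2q-\ell^2C_1K-C .$$
Hence $b\ge\max\{b',0\}-B$.

*Step 4: $X$ grows at least logarithmically.* Consider a time before $t$ at which $X\le q+n/\ell^2$. Then (18) and $z\ge q/4-1$ give $b\ge-2$. By (14), there is an absolute $c_2\in(0,1]$ such that at such a time
$$\Delta X\ge c_2\Delta q,\qquad\text{and}\qquad\Delta X\ge c_2\eta/K\ \text{ if }q\le1 .$$
At any other time, $X>q+\Delta q$ already. By induction, $X\ge c_2q$ up to time $t$.

For $s\le t$, put $\sigma=\eta s/K$. While $\sigma\le\sqrt K$, we have $q\le1$ and $X\le C\sqrt K\le n/\ell^2$. Combining this with (17),
$$X^{(s)}\ge c_2\max\Big\{\min\{\sigma,\sqrt K\},\ \tfrac12\log(1+c\sigma/K)\Big\}\ge\frac{c_2}4\log(1+\sigma).$$
The last inequality uses the first term of the maximum for $\sigma\le K^3$, and the second for $\sigma>K^3$.

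*Step 5: the gradient of $v_2$ is summable.* By (13) and (16), $\zeta-\max\{\zeta',0\}\ge\ell X/2-4$ up to time $t$. So on $\mathcal E$, the query $v_2$ satisfies
$$a_2\le C/K,\qquad1-a_1\le C(1+\sigma)^{-c_2\ell/8},\tag{19}$$
with $C$ absolute. For this query, $|\pi_1|+|\pi_2|\le8(1-a_1)$. Summing over time gives
$$\|f^2\|_\infty\le C\Big(\frac\eta K+\frac1{c_2\ell/8-1}+\eta t\,\delta_N\Big),$$
with $C$ absolute. The first and third terms are $o(1)$.

We now fix $\ell\ge\max\{8C_1,16/c_2\}$ large enough that $C/(c_2\ell/8-1)\le1/2$. Then $\|f^2\|_\infty\le1$, which completes the induction.

Equation (19) thus holds whenever $\eta t\le e^{N/K^2}$. It gives item 2 of the theorem directly, and item 1 through (2). In the infinite-prompt model, $\delta_N=0$. The restriction on $t$ and the upper bounds $2N/K^2$ were used only to control $\mathcal E^c$, so the same induction runs for all $t$. ∎
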